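\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{\sc Theorem}
\newtheorem{Lemma}[Theorem]{\sc Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cV}{{\cal V}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\step}[2]{\medskip\noindent{\rm #1)} {\it #2.}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Existence, Convergence and Optimal Control for Contact with Coulomb Friction in Heterogeneous Nonlinear Elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small{\bf Abstract.}
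We study the static unilateral contact of an elastic body when Coulomb's law involves the full, unregularized contact pressure. The body is a Lipschitz domain in dimension two or three, with a piecewise $C^1$ contact surface. The small-strain constitutive law is strongly monotone with constant $m$, Lipschitz with constant $L$, and only measurable in space. The friction coefficient $\mu$ is piecewise continuous and obeys an explicit pointwise bound, which for hyperelastic laws holds if $\mu<\frac85\sqrt{m/L}$. We prove that the problem has a solution for every load and that the associated optimal control problem is solvable. We also prove that, as the stiffness tends to infinity and the loads converge in the dual energy norm, normal compliance solutions have subsequences which converge strongly to a solution. The order $\sqrt{m/L}$ is optimal for this convergence: for a linear material with $\mu=C\sqrt{m/L}$, the limit can transmit pressure across an open gap. When the normal and $\mu$ are Lipschitz, we obtain subsequential convergence of optimal pairs, provided the approximate state equation is imposed up to a suitable vanishing tolerance. Under a further smallness condition we also solve the quasistatic problem.}

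\section{Introduction}\label{s1}

The standard description of dry contact between an elastic body and a rigid obstacle combines Signorini's condition with Coulomb's law. In computation and in optimal design the obstacle is usually replaced by a very stiff layer. One then needs to know whether the equilibria and the optimal loads of the stiff model approach those of the rigid one.

Sofonea and Tarzia \cite{ST} proved such a result for a class of elliptic quasivariational inequalities. They applied it to a nonlinear elastic body pressed against a soft layer, of thickness $k$ and reaction $p(u_\nu)$, which rests on a stiff layer with reaction $\lambda_n^{-1}q(u_\nu-k)$. In their model the friction bound is $\mu p(u_\nu)$. Thus neither the stiff layer nor the rigid obstacle which replaces it in the limit produces any friction. Their method needs this feature, since it requires $\mu$ times the Lipschitz constant of the frictional reaction to be small.

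Here we let the whole pressure produce friction. With
\[
p_n(r)=p(r)+\lambda_n^{-1}q(r-k),\qquad \lambda_n>0,\quad \lambda_n\to0,
\]
and with the elasticity operator $A:V\to V'$ of Section \ref{s2}, the stiff model with load $\ell\in V'$ reads as follows.

\medskip\noindent{\bf Problem} $\cP_n$. {\it Find $u\in V$ such that, for all $v\in V$,}
\begin{equation}\label{Pn}
\la Au,v-u\ra+\int_{\Gamma_3}p_n(u_\nu)\big(v_\nu-u_\nu+\mu|v_\tau|-\mu|u_\tau|\big)\,da\ge\la\ell,v-u\ra .
\end{equation}

\noindent Its formal limit is Problem $\cP$, in which the contact pressure $P=-\sigma_\nu$ and the friction force $\sigma_\tau$ satisfy
\begin{gather*}
u_\nu\le k,\qquad P\ge p(u_\nu),\qquad (P-p(u_\nu))(u_\nu-k)=0,\\
|\sigma_\tau|\le\mu P,\qquad \sigma_\tau\cdot u_\tau=-\mu P|u_\tau| .
\end{gather*}
For $p=0$ this is the Signorini--Coulomb problem of Duvaut and Lions \cite{DL}. The difficulty is that the energy bounds $P$ only in $H^{-1/2}$ and $|u_\tau|$ only in $H^{1/2}$, so their product need not pass to the limit.

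The classical existence theory is due to Ne\v cas, Jaru\v sek and Haslinger \cite{NJH}, Jaru\v sek \cite{J}, and Eck and Jaru\v sek \cite{EJ}; see the monograph \cite{EJK}. It was extended to quasistatic processes by Andersson \cite{A} and by Rocca and Cocu \cite{RC}. For small $\mu$, it gains a fractional derivative by means of tangential translations. This requires a smooth contact surface and data which depend regularly on the position, and $\mu$ is taken with support away from the rim of that surface. Ballard and Iurlano \cite{BI} treated plane linear elasticity by pseudomonotonicity. They allow any $\mu$ for isotropic materials and find a critical coefficient for anisotropic ones. Optimal control and design have been studied with a mollified pressure \cite{Ca} or after discretization \cite{BHKO}. To our knowledge, no existence result was available in three dimensions for merely measurable elastic coefficients, however small $\mu>0$ may be.

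We have three aims. The first is to solve Problem $\cP$ and to justify the limit $\cP_n\to\cP$ for every strongly monotone Lipschitz law, measurable in space, on bodies with edges and corners. This is Theorem \ref{t2}. It holds under the pointwise bound (\ref{H4b}) on $\mu$, which involves neither the stiffness, nor the load, nor the shape of the body. No additional regularity of the solution is proved or used. Instead, Theorem \ref{t1} shows that energy cannot concentrate on the contact surface, by comparing three angles in the energy space of an isotropic half-space.

The second aim is to draw the consequences for optimal control (Theorem \ref{t3}) and, with smoother data and smaller friction, for quasistatic evolution (Theorem \ref{t4}). The third is to show that the bound in the convergence theorem has the optimal order in the contrast of the material (Theorem \ref{t5}). The example concerns convergence; we do not claim that existence fails above the bound.

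Section \ref{s2} contains the assumptions and the weak formulation. Sections \ref{s3} and \ref{s4} are devoted to compactness and convergence, Section \ref{s5} to optimal pairs, and Section \ref{s6} to the quasistatic problem. The example is constructed in Section \ref{s7}.

\section{Problem statement and preliminaries}\label{s2}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain with outward normal $\nu$. Its boundary $\Gamma$ is the union of disjoint measurable sets $\Gamma_1,\Gamma_2,\Gamma_3$, and $\Gamma_1$ has positive measure. We write $v_\nu=v\cdot\nu$ and $v_\tau=v-v_\nu\nu$, and $\ve(v)\in\mathbb S^d$ is the symmetric gradient. We set
\begin{gather*}
V=\{v\in H^1(\Omega)^d: v=0\text{ on }\Gamma_1\},\qquad \|v\|_V=\|\ve(v)\|_{L^2(\Omega)},\\
K=\{v\in V: v_\nu\le k\text{ a.e. on }\Gamma_3\},\qquad
\la Au,v\ra=\int_\Omega\cF(x,\ve(u))\cdot\ve(v)\,dx .
\end{gather*}
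The following assumptions hold throughout; ${\cal H}^{d-2}$ denotes Hausdorff measure.
\begin{align}
&\left\{\begin{array}{l}\Gamma_3\text{ is relatively open and of class }C^1,\text{ and}\\
E=\overline{\Gamma}_3\setminus\Gamma_3\text{ satisfies }{\cal H}^{d-2}(E)<\infty.\end{array}\right.\label{H1}\\[1mm]
&\left\{\begin{array}{l}\cF:\Omega\times\mathbb S^d\to\mathbb S^d\text{ is measurable in }x,\quad \cF(\cdot,0)\in L^2,\\
|\cF(x,\ve_1)-\cF(x,\ve_2)|\le L|\ve_1-\ve_2|,\\
(\cF(x,\ve_1)-\cF(x,\ve_2))\cdot(\ve_1-\ve_2)\ge m|\ve_1-\ve_2|^2,\quad m>0.\end{array}\right.\label{H2}\\[1mm]
&\left\{\begin{array}{l}p,q:\R\to\R_+\text{ are Lipschitz, nondecreasing, zero on }(-\infty,0],\\
q>0\text{ on }(0,\infty),\quad k\ge0\text{ is a constant},\\
\mu:\Gamma_3\to\R_+\text{ is bounded and continuous}.\end{array}\right.\label{H3}
\end{align}
Polyhedral contact surfaces and piecewise continuous $\mu$ are included: edges and lines of discontinuity are placed in $E$.

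An isotropic tensor with shear modulus $G>0$ and Poisson ratio $\kappa\in[0,\frac12)$ is given by $\cE\ve=2G(\ve+\frac{\kappa}{1-2\kappa}({\rm tr}\,\ve)I)$. Our friction condition is that for each $x_0\in\Gamma_3$ there are such a tensor and a number $\rho\in[0,1)$ with
\begin{equation}\label{H4a}
\big|\cE^{-1/2}\big(\cF(x,\ve_1)-\cF(x,\ve_2)\big)-\cE^{1/2}(\ve_1-\ve_2)\big|\le\rho\,\big|\cE^{1/2}(\ve_1-\ve_2)\big|
\end{equation}
for all $\ve_1,\ve_2$ and a.e. $x$ near $x_0$, and
\begin{equation}\label{H4b}
\mu(x_0)\Big(\beta+\frac{\gamma\rho}{\sqrt{1-\rho^2}}\Big)<1,\qquad \beta=\frac{1-2\kappa}{2(1-\kappa)},\quad\gamma=\frac1{\sqrt{1-\kappa}} .
\end{equation}
Condition (\ref{H4a}) alone does not restrict the material, as the first of the following cases shows.

\smallskip
a) For any law (\ref{H2}), take $\cE=(L^2/m)\,{\rm Id}$ and $\rho^2=1-m^2/L^2$. Then (\ref{H4b}) becomes $\mu<2m/(m+2\sqrt{L^2-m^2})$.

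b) Suppose that $\cF(x,\cdot)$ is a gradient, as it is for every symmetric linear law. Take $\cE=\frac{L+m}2\,{\rm Id}$ and $\rho=\frac{L-m}{L+m}$. Then (\ref{H4b}) becomes
\begin{equation}\label{hyp}
\mu<\frac{2\sqrt{mL}}{\sqrt{mL}+L-m},\qquad\text{which holds if}\quad\mu<\frac85\sqrt{\frac mL}.
\end{equation}

c) For a linear isotropic law with nonnegative Poisson ratio, whose moduli are continuous at the points of $\Gamma_3$, $\rho$ is arbitrarily small. The condition is then $\mu<2(1-\kappa)/(1-2\kappa)$. This bound is at least $2$, whereas the bounds in \cite{EJ,EJK} are below $1$.

\medskip
The pressure will be a measure, so we recall some facts on the $H^1$ capacity \cite{AH,EG}. Functions in $H^1(\Omega)$ are identified with their quasi-continuous representatives on $\overline\Omega$.

\smallskip
(C1) A convergent sequence in $H^1(\Omega)$ has a subsequence which converges uniformly outside open sets of arbitrarily small capacity.

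(C2) The set $E$ has zero capacity. Hence there are Lipschitz functions $0\le\theta_j\le1$, vanishing near $E$, with $\theta_j\to1$ in $H^1(\Omega)$ and pointwise outside $E$. By truncation, the space $V_0$ of those $v\in V$ which vanish near $E$ is dense in $V$.

(C3) If $v\in K$, then $v_\nu\le k$ quasi-everywhere on $\Gamma_3$. Indeed, quasi-every $x$ is a Lebesgue point of an extension of $v$ with $r^{2-d}\int_{B_r(x)}|\nabla v|^2\to0$. By the scaled trace inequality it is a Lebesgue point of the trace, and $\nu$ is continuous.

\medskip
A {\it state with load} $\ell\in V'$ is a triple $(u,P,\xi)$ of the following kind. The displacement $u$ belongs to $V$. The pressure $P$ is a nonnegative Radon measure on $\Gamma_3$ which vanishes on sets of zero capacity and for which every $v\in V_0$ is integrable. The field $\xi$ is Borel, with $\xi\cdot\nu=0$ and $|\xi|\le1$. Finally,
\begin{gather}
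\la Au,v\ra+\int_{\Gamma_3}(\nu+\mu\xi)\cdot v\,dP=\la\ell,v\ra\qquad\forall\,v\in V_0,\label{eq}\\
P=p(u_\nu)\,da+R,\qquad R\ge0,\qquad R(\{u_\nu<k\})=0.\label{nor}
\end{gather}
Thus $\sigma_\nu=-P$ and $\sigma_\tau=-\mu\xi P$. By (C2), these two measures determine the whole reaction $\ell-Au$.

\medskip\noindent{\bf Problem} $\cP$. {\it Find a state $(u,P,\xi)$ with load $\ell$ such that $u\in K$ and}
\begin{equation}\label{slip}
\xi\cdot u_\tau=|u_\tau|\qquad P\text{-a.e.}
\end{equation}

We also call $u$ itself a solution. Writing (\ref{Pn}) with the subdifferential of the friction term, we see that $u$ solves $\cP_n$ if and only if it belongs to a state which satisfies (\ref{slip}) and $P=p_n(u_\nu)\,da$.

\begin{Lemma}\label{l1}
For each compact $C\subset\Gamma_3$ there is $c>0$ such that every state satisfies
\[
\int_C|\psi|\,dP\le c\,\|\ell-Au\|_{V'}\|\psi\|_{H^1(\Omega)}\qquad\forall\,\psi\in H^1(\Omega).
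\]
\end{Lemma}

\pf Each $x_0\in\Gamma_3$ has a neighborhood, independent of the state, in which $(\nu+\mu\xi)\cdot\nu(x_0)\ge\frac12$. Take $v=\chi|\psi|\nu(x_0)$ in (\ref{eq}), with a cutoff $\chi\ge0$ supported there, and cover $C$ by finitely many such neighborhoods.\eop

\begin{Lemma}\label{l2}
If a state satisfies $(\ref{slip})$, then $u_\nu\ge0$ $P$-a.e. and
\begin{equation}\label{en}
\la Au,u\ra+\int_{\Gamma_3}(u_\nu+\mu|u_\tau|)\,dP=\la\ell,u\ra .
\end{equation}
In particular, $m\|u\|_V\le\|\ell-A0\|_{V'}$.
\end{Lemma}

\pf The sign of $u_\nu$ follows from (\ref{H3}) and (\ref{nor}). Take $v=\theta_j\min(1,s/|u|)\,u$ in (\ref{eq}), and let first $j\to\infty$ and then $s\to\infty$. The test functions converge to $u$ in $V$. The boundary integrands lie between $0$ and their pointwise limit, so their integrals converge by Fatou's lemma.\eop

In some statements we shall assume, in addition, that
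\begin{equation}\label{H5}
\nu|_{\Gamma_3}\text{ and }\mu\text{ extend to Lipschitz functions }\tilde\nu\text{ and }\tilde\mu\text{ on }\overline\Omega .
\end{equation}
We then define
\[
\Pi v=(v\cdot\tilde\nu)\tilde\nu,\qquad \Psi v=\tilde\mu\,|v-\Pi v|\,\tilde\nu .
\]
These maps are weakly sequentially continuous from $V$ to $V$, and $\|\Psi v\|_V\le c_\Psi\|v\|_V$ with $c_\Psi\le c\|\tilde\mu\|_{W^{1,\infty}}$. Testing (\ref{eq}) with $|v|\tilde\nu$ gives $\int|v|\,dP\le c\|v\|_V$ on $V_0$. By (C1) and (C2), equation (\ref{eq}) therefore holds for all $v\in V$. In particular,
\begin{equation}\label{id}
\la\ell-Au,\Psi v\ra=\int\mu|v_\tau|\,dP,\qquad\la\ell-Au,v-\Pi v\ra=\int\mu\,\xi\cdot v\,dP .
\end{equation}
Moreover, by (C3), a solution of $\cP$ satisfies the usual inequality: for all $v\in K$,
\begin{equation}\label{qvi}
\la Au-\ell,v-u\ra+\int p(u_\nu)(v_\nu-u_\nu)\,da+\int\mu(|v_\tau|-|u_\tau|)\,dP\ge0 .
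\end{equation}

We finally recall the classical solution of the half-space problem. Let $\HH=\{x_d>0\}$ and write $v=(v',v_d)$. Let $(v,w)_\cE=\int_\HH\cE\ve(v)\cdot\ve(w)\,dx$, with norm $\|\cdot\|_\cE$. On $\R^{d-1}$ put $[\psi]_s^2=\int|\omega|^{2s}|\hat\psi(\omega)|^2d\omega$. The Korn and trace inequalities give
\begin{equation}\label{korn}
\|\nabla v\|_{L^2(\HH)}+[v]_{1/2}\le c\|v\|_\cE\qquad\forall\,v\in H^1(\HH)^d .
\end{equation}
The double integral formula for $[\cdot]_{1/2}$ shows that $[\,|\psi|\,]_{1/2}\le[\psi]_{1/2}$.

Let $N\in H^{-1/2}(\R^{d-1})$ and $T\in H^{-1/2}(\R^{d-1})^{d-1}$ have Fourier transforms which vanish for $|\omega|<1$. Then there are $z,y\in H^1(\HH)^d$, depending linearly and continuously on $N$ and $T$, such that
\begin{equation}\label{neu}
(z,v)_\cE=\la N,v_d\ra,\qquad(y,v)_\cE=\la T,v'\ra\qquad\forall\,v\in H^1(\HH)^d .
\end{equation}
Their traces are given by the formulas of Flamant, Boussinesq and Cerruti \cite[Chapters 2, 3]{Jo}, whose Fourier transforms are
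\[
\hat z_d=\frac{1-\kappa}{G|\omega|}\hat N,\qquad\hat z'=\frac{1-2\kappa}{2G}\frac{i\omega}{|\omega|^2}\hat N,\qquad
\hat y'=\frac1{G|\omega|}\Big(\hat T-\kappa\frac{(\omega\cdot\hat T)\,\omega}{|\omega|^2}\Big).
\]
Consequently,
\begin{equation}\label{sym}
\begin{gathered}
\|z\|_\cE^2=\frac{1-\kappa}G[N]_{-1/2}^2,\qquad\|y\|_\cE^2\le\frac1G[T]_{-1/2}^2,\\
|(z,y)_\cE|\le\frac{1-2\kappa}{2G}[N]_{-1/2}[T]_{-1/2}.
\end{gathered}
\end{equation}

\section{A compactness result}\label{s3}

The next theorem is the basis of the paper. It does not use the slip rule (\ref{slip}).

\begin{Theorem}\label{t1}
Assume $(\ref{H1})$--$(\ref{H4b})$. Let $(u_n,P_n,\xi_n)$ be states with loads $\ell_n\to\ell$ in $V'$, and let $u_n\wto u$ in $V$ with $u\in K$. Then:

\smallskip
{\rm a)} $u_n\to u$ in $H^1$ near each point of $\Omega\cup\Gamma_3$.

\smallskip
{\rm b)} There is a state $(u,P,\xi)$ with load $\ell$ such that, along a subsequence,
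\begin{equation}\label{th}
\int\Theta(x,u_n)\,dP_n\to\int\Theta(x,u)\,dP,\qquad\int\Theta(x,u_n)\xi_n\,dP_n\to\int\Theta(x,u)\xi\,dP
\end{equation}
for each bounded continuous $\Theta:\Gamma_3\times\R^d\to\R$ which vanishes for $x$ outside a compact subset of $\Gamma_3$.
\end{Theorem}

\pf Put $w_n=u_n-u$ and $s_n=\cF(x,\ve(u_n))-\cF(x,\ve(u))$. For $\chi\in C_c^\infty(\Omega)$, the test function $\chi^2w_n$ gives $\int\chi^2s_n\cdot\ve(w_n)\,dx\to0$. By (\ref{H2}) and Korn's inequality, this proves a) at interior points. Steps i)--iv) treat a point $x_0\in\Gamma_3$, and step v) proves b).

\step{i}{Reduction to a half-space} Let $\cE$ and $\rho$ be associated with $x_0$. Let $\eta>0$ be small; it will be fixed in step iv). In steps i)--iv), the constants $c$ depend only on $d$, $\cE$ and $\mu(x_0)$.

Choose coordinates with $x_0=0$ and $\nu(x_0)=-e_d$. Choose a ball $B$ around $0$ with $\overline B\cap\Gamma\subset\Gamma_3$, in which (\ref{H4a}) holds, $\mu\le\mu(x_0)+\eta$ and $|\nu+e_d|\le\eta$. We may also assume that $\Omega\cap B=\{x_d>\varphi(x')\}\cap B$, where $\varphi$ is $\eta$-Lipschitz on $\R^{d-1}$. The map $\Phi(x)=(x',x_d+\varphi(x'))$ preserves volume, and
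\begin{equation}\label{flat}
|\ve(v\circ\Phi^{-1})\circ\Phi-\ve(v)|\le\eta|\nabla v| .
\end{equation}
Fix $0\le\chi\in C_c^\infty(B)$, equal to $1$ near $0$, and set $W_n=(\chi w_n)\circ\Phi$. Then $W_n\wto0$ in $H^1(\HH)^d$, and we have to show that $\|W_n\|_\cE\to0$. It is enough to do so along a subsequence of any given subsequence.

Let $(T_n,N_n)$ be the image of the vector measure $-\chi(\nu+\mu\xi_n)R_n$ under $x\mapsto x'$, with $N_n$ its last component. By Lemma \ref{l1} these measures are bounded in $H^{-1/2}(\R^{d-1})$, and their supports lie in a fixed compact set. For small $\eta$,
\begin{equation}\label{cone}
N_n\ge0,\qquad|T_n|\le\mu_\eta N_n,\qquad\mu_\eta=\mu(x_0)+c\eta .
\end{equation}
By (\ref{nor}) and (C3), we have $u_{n\nu}\ge k\ge u_\nu$ $R_n$-a.e. Hence $w_n\cdot e_d\le\eta|w_n|$ $R_n$-a.e., and
\begin{equation}\label{comp}
\la N_n,W_{n,d}\ra\le\eta\,\la N_n,|W_n|\ra .
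\end{equation}

Now let $v_n\wto0$ in $H^1(\HH)^d$, and test (\ref{eq}) with $\chi\,(v_n\circ\Phi^{-1})$. The terms which contain $\ell_n$, $Au$, $p(u_{n\nu})$ or $\nabla\chi$ tend to zero, by weak convergence and by compactness of the embedding and of the trace in $L^2$. Therefore
\[
\la(T_n,N_n),v_n\ra=\int_\Omega\chi s_n\cdot\ve(v_n\circ\Phi^{-1})\,dx+o(1).
\]
Since $\chi\ve(w_n)-\ve(\chi w_n)\to0$ in $L^2$, we deduce from (\ref{H4a}), (\ref{flat}) and (\ref{korn}) that
\begin{equation}\label{near}
\big|\la(T_n,N_n),v_n\ra-(W_n,v_n)_\cE\big|\le\rho_\eta\|W_n\|_\cE\|v_n\|_\cE+o(1),\qquad\rho_\eta=\rho+c\eta .
\end{equation}

\step{ii}{The noncompact part of the traction} Pass to a subsequence with $(T_n,N_n)\wto(T,N)$ in $H^{-1/2}$. Let $T_n^*$ and $N_n^*$ be obtained from $T_n-T$ and $N_n-N$ by removing the frequencies $|\omega|<1$. Because the supports are fixed and compact, the Fourier transforms of these differences tend to zero boundedly on $|\omega|<1$. So the removed parts tend to zero in $L^2$. It follows that $(T_n^*,N_n^*)\wto0$ and
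\begin{equation}\label{star}
\la N_n-N_n^*,\psi_n\ra\to0,\qquad\la T_n-T_n^*,\psi_n\ra\to0
\end{equation}
for every scalar, respectively vector, sequence $\psi_n\wto0$ in $H^{1/2}$. We may assume that $[N_n^*]_{-1/2}\to a$ and $[T_n^*]_{-1/2}\to b$.

Although $N_n^*$ has no sign, the friction inequality survives in the form
\begin{equation}\label{ba}
b\le\mu_\eta a .
\end{equation}
To see this, define $\hat\psi_n=|\omega|^{-1}\hat T_n^*$. Then $\psi_n\wto0$ in $H^{1/2}$. The sequence $|\psi_n|$ is bounded in $H^{1/2}$ and tends to zero in $L^2_{\rm loc}$, so $|\psi_n|\wto0$ as well. Using (\ref{star}) twice, together with (\ref{cone}), we get
\begin{align*}
[T_n^*]_{-1/2}^2&=\la T_n,\psi_n\ra+o(1)\le\mu_\eta\la N_n,|\psi_n|\ra+o(1)\\
&=\mu_\eta\la N_n^*,|\psi_n|\ra+o(1)\le\mu_\eta[N_n^*]_{-1/2}[T_n^*]_{-1/2}+o(1).
\end{align*}
This proves (\ref{ba}).

\step{iii}{Three vectors} Let $z_n$ and $y_n$ solve (\ref{neu}) with data $N_n^*$ and $T_n^*$. Both tend weakly to zero in $H^1(\HH)^d$. Along a subsequence, the Gram matrix of $W_n,z_n,y_n$ for $(\cdot,\cdot)_\cE$ converges. Its limit is the Gram matrix of three vectors $W,z,y\in\R^3$. By (\ref{sym}) and (\ref{ba}),
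\begin{equation}\label{g1}
|y|\le\gamma\mu_\eta|z|,\qquad|z\cdot y|\le\beta\mu_\eta|z|^2 .
\end{equation}
By (\ref{star}), the pairing in (\ref{near}) equals $(z_n+y_n,v_n)_\cE+o(1)$. The choice $v_n=z_n+y_n-W_n$ yields
\begin{equation}\label{g2}
|z+y-W|\le\rho_\eta|W| .
\end{equation}
Finally, (\ref{star}) allows us to replace $N_n$ by $N_n^*$ on both sides of (\ref{comp}). With (\ref{korn}) and (\ref{sym}), this gives
\begin{equation}\label{g3}
z\cdot W\le c\eta\,|z||W| .
\end{equation}

\step{iv}{Comparison of angles} Condition (\ref{H4b}) says precisely that $\beta\mu(x_0)<1$ and
\[
\arctan\frac{\gamma\mu(x_0)}{1-\beta\mu(x_0)}+\arcsin\rho<\frac\pi2 .
\]
Hence we can fix $\eta$ so small that $\beta\mu_\eta<1$, $\rho_\eta<1$ and
\begin{equation}\label{ang}
\arctan\frac{\gamma\mu_\eta}{1-\beta\mu_\eta}+\arcsin\rho_\eta<\arccos(c\eta).
\end{equation}
Suppose that $W\ne0$. Then $z+y\ne0$ by (\ref{g2}), and so $z\neq0$ by (\ref{g1}). The angle between $z$ and $z+y$ is at most the first term of (\ref{ang}), by (\ref{g1}). The angle between $z+y$ and $W$ is at most the second term, by (\ref{g2}). The angle between $z$ and $W$ is at least $\arccos(c\eta)$, by (\ref{g3}). This contradicts the triangle inequality for angles. Thus $W=0$, and a) is proved.

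\step{v}{The limit state} By Lemma \ref{l1} the measures $P_n$ are locally bounded. Along a subsequence, $P_n\to P$ and $\xi_nP_n\to\xi P$ vaguely, where $|\xi|\le1$ and $\xi\cdot\nu=0$. The same lemma gives
\[
P_n(C\cap O)\le c(C)\,{\rm cap}(O)^{1/2}
\]
for $C\subset\Gamma_3$ compact and $O$ open. After enlarging $C$, this bound passes to $P$, so $P$ vanishes on sets of zero capacity. The bound $\int_C|\psi|\,dP\le c(C)\|\psi\|_{H^1}$ is inherited for smooth $\psi$, and extends to $H^1(\Omega)$ by (C1) and Fatou's lemma.

By a), (C1) and a diagonal argument, we may assume the following. For each $C$ and each $\delta>0$ there is an open set $O$ with ${\rm cap}(O)<\delta$ such that, on $C\setminus O$, $u$ is continuous and $u_n\to u$ uniformly. Given $\Theta$, choose $C$ outside which it vanishes, and let $\bar u$ be a continuous extension of $u|_{C\setminus O}$. Replacing $u_n$ and $u$ by $\bar u$ changes the integrals in (\ref{th}) by at most $o(1)+c\sqrt\delta$. Hence (\ref{th}) follows from vague convergence.

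Part a) implies $Au_n\wto Au$. For $v\in V_0$ the boundary term in (\ref{eq}) also converges, since we can approximate $v$ in $H^1$ by smooth functions and use Lemma \ref{l1}. Thus (\ref{eq}) holds in the limit. Finally, $p(u_{n\nu})\to p(u_\nu)$ in $L^2(\Gamma_3)$, so $R=P-p(u_\nu)\,da\ge0$. Take $\Theta(x,v)=\chi(x)\min(1,(k-v_\nu)^+)$ with $0\le\chi\in C_c(\Gamma_3)$. Then
\[
\int\Theta(x,u)\,dR=\lim\int\Theta(x,u_n)\,dR_n=0,
\]
which proves (\ref{nor}).\eop

\section{An existence and convergence result}\label{s4}

We can now prove the main theorem.

\begin{Theorem}\label{t2}
Assume $(\ref{H1})$--$(\ref{H3})$.

\smallskip
{\rm a)} If $(\ref{H4a})$--$(\ref{H4b})$ hold, then Problems $\cP_n$ and $\cP$ have at least one solution for every $\ell\in V'$.

\smallskip
{\rm b)} Let $(\ref{H4a})$--$(\ref{H4b})$ hold and let $\ell_n\to\ell$ in $V'$. For each $n$, let $u_n$ solve $\cP_n$ or $\cP$ with load $\ell_n$. Then a subsequence of $\{u_n\}$ converges strongly in $V$ to a solution of $\cP$ with load $\ell$.

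\smallskip
{\rm c)} Let $(\ref{H5})$ hold and let $u$ solve $\cP$ with load $\ell$. Then there are loads $\ell_n\to\ell$ in $V'$ and solutions $u_n$ of $\cP_n$ with these loads such that $u_n\to u$ in $V$.
\end{Theorem}

\pf We prove b) in steps i) and ii), a) in step iii), and c) in steps iv) and v). We write $\la B_nu,v\ra=\int_{\Gamma_3}p_n(u_\nu)v_\nu\,da$.

\step{i}{The weak limit is a solution} By Lemma \ref{l2} the sequence $\{u_n\}$ is bounded, and
\[
0\le\int_{\Gamma_3}q(u_{n\nu}-k)\,u_{n\nu}\,da\le c\lambda_n .
\]
Pass to a subsequence with $u_n\wto u$. Compactness of the trace gives $\int q(u_\nu-k)u_\nu\,da=0$, so $u\in K$. Theorem \ref{t1} provides a state $(u,P,\xi)$ with load $\ell$. For $0\le\chi\in C_c(\Gamma_3)$, it follows from (\ref{th}) that
\[
\int\chi\,\frac{|u_\tau|-\xi\cdot u_\tau}{1+|u_\tau|}\,dP=\lim\int\chi\,\frac{|u_{n\tau}|-\xi_n\cdot u_{n\tau}}{1+|u_{n\tau}|}\,dP_n=0 .
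\]
The integrand is nonnegative. Therefore (\ref{slip}) holds and $u$ solves $\cP$.

\step{ii}{Strong convergence} Use (\ref{th}) with $\Theta(x,v)=\chi(x)\min(s,v_\nu^++\mu|v_\tau|)$, and let $\chi\uparrow1$ and $s\to\infty$. We obtain
\[
\int(u_\nu+\mu|u_\tau|)\,dP\le\liminf\int(u_{n\nu}+\mu|u_{n\tau}|)\,dP_n .
\]
Both $u_n$ and $u$ satisfy (\ref{en}), so $\limsup\la Au_n,u_n\ra\le\la Au,u\ra$. Since $Au_n\wto Au$, we conclude that
\[
m\limsup\|u_n-u\|_V^2\le\limsup\la Au_n-Au,u_n-u\ra\le0 .
\]

\step{iii}{Existence} Fix $n$. For $0\le\zeta\in L^2(\Gamma_3)$, the strongly monotone variational inequality
\[
\la Au+B_nu-\ell,v-u\ra+\int_{\Gamma_3}\mu\zeta(|v_\tau|-|u_\tau|)\,da\ge0\qquad\forall\,v\in V
\]
has a unique solution $u_\zeta$, which depends continuously on $\zeta$. The choice $v=0$ gives $m\|u_\zeta\|_V\le\|\ell-A0\|_{V'}$. Hence $\zeta\mapsto p_n(u_{\zeta\nu})$ is a continuous map of the positive cone of $L^2(\Gamma_3)$ into itself, with relatively compact range. Schauder's theorem gives a solution of $\cP_n$. Part b) then gives a solution of $\cP$.

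\step{iv}{Approximation of the pressure} Let $(u,P,\xi)$ be as in c), and put
\[
\la\ell_\tau,v\ra=\int\mu\,\xi\cdot v\,dP,\qquad j(v)=\int\mu|v_\tau|\,dP .
\]
Then $u$ solves the frictionless version of $\cP$ with load $\ell-\ell_\tau$, whose solution is unique by (\ref{qvi}). Let $v_n\in V$ solve $Av_n+B_nv_n=\ell-\ell_\tau$. Part b), applied with zero friction, shows that $v_n\to u$. Hence $B_nv_n\to\ell-\ell_\tau-Au$ in $V'$. Define
\[
j_n(v)=\int\mu\,p_n(v_{n\nu})|v_\tau|\,da=\la B_nv_n,\Psi v\ra .
\]
These seminorms are uniformly bounded on $V$. By (\ref{id}) and the weak continuity of $\Psi$,
\begin{equation}\label{jn}
w_n\wto w\text{ in }V\quad\Longrightarrow\quad j_n(w_n)\to j(w).
\end{equation}

\step{v}{Correction of the slip} Let $V_\tau=\{v\in V:v_\nu=0\text{ on }\Gamma_3\}$. Let $u_n\in v_n+V_\tau$ be the solution of
\begin{equation}\label{tr}
\la Au_n-\ell,v-u_n\ra+j_n(v)-j_n(u_n)\ge0\qquad\forall\,v\in v_n+V_\tau .
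\end{equation}
Set $z_n=u_n-v_n$ and take $v=v_n$. This gives
\[
m\|z_n\|_V^2\le\la\ell_\tau,z_n\ra+j_n(v_n)-j_n(v_n+z_n).
\]
Thus $\{z_n\}$ is bounded. Along any subsequence with $z_n\wto z$, the right-hand side tends by (\ref{jn}) to $\la\ell_\tau,z\ra+j(u)-j(u+z)$. This number is nonpositive by (\ref{slip}). Hence $z_n\to0$ and $u_n\to u$.

By (\ref{tr}) there is $\ell_{\tau n}\in\partial j_n(u_n)$ such that $Au_n+\ell_{\tau n}-\ell$ vanishes on $V_\tau$. Since $u_{n\nu}=v_{n\nu}$, the function $u_n$ solves $\cP_n$ with load $\ell_n=Au_n+B_nv_n+\ell_{\tau n}$. The difference $\ell_n-\ell$ vanishes on $V_\tau$, while $\ell_\tau$ and $\ell_{\tau n}$ vanish on the range of $\Pi$. Therefore
\[
\la\ell_n-\ell,v\ra=\la\ell_n-\ell,\Pi v\ra=\la Au_n-Av_n,\Pi v\ra\qquad\forall\,v\in V,
\]
and $\ell_n\to\ell$ in $V'$.\eop

Mechanically, part b) says that below the bound (\ref{H4b}) the displacement and the stress of any equilibrium on a very stiff frictional layer are close to those of an equilibrium on a rigid obstacle. Under (\ref{H5}), part c) adds that every equilibrium on the rigid obstacle arises in this way, up to a vanishing error in the load.

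\section{Convergence of optimal pairs}\label{s5}

As in \cite{ST}, the controls are the body forces and tractions $f=(f_0,f_2)\in Y=L^2(\Omega)^d\times L^2(\Gamma_2)^d$. The corresponding load is
\[
\la\ell_f,v\ra=\int_\Omega f_0\cdot v\,dx+\int_{\Gamma_2}f_2\cdot v\,da,
\]
and $f\mapsto\ell_f$ is compact from $Y$ to $V'$. Let $h(f)=a_0\|f_0\|^2_{L^2}+a_2\|f_2\|^2_{L^2}$ with $a_0,a_2>0$, and set
\[
\cL(u,f)=g(u)+h(f),\qquad\cL_n(u,f)=g_n(u)+h(f).
\]
We assume that
\begin{equation}\label{g}
g,g_n:V\to\R_+\text{ are continuous},\qquad v_n\to v\ \Longrightarrow\ g_n(v_n)\to g(v).
\end{equation}
This includes the tracking of $u_\nu$ considered in \cite{ST}, and also the tracking of strains and stresses in $L^2$. Let $\cV_{ad}$ be the set of pairs $(u,f)$ such that $u$ solves $\cP$ with load $\ell_f$.

\medskip\noindent{\bf Problem} $\cQ$. {\it Minimize $\cL$ over $\cV_{ad}$.}

\medskip
The state is not known to be unique, so we allow a tolerance $\delta_n\ge0$ in the approximate problem. Let $\cV_{ad}^n$ be the set of pairs $(u,f)$ such that $u$ solves $\cP_n$ with some load $\ell$ satisfying $\|\ell-\ell_f\|_{V'}\le\delta_n$.

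\medskip\noindent{\bf Problem} $\cQ_n$. {\it Minimize $\cL_n$ over $\cV^n_{ad}$.}

\begin{Theorem}\label{t3}
Assume $(\ref{H1})$--$(\ref{H4b})$ and $(\ref{g})$.

\smallskip
{\rm a)} Problem $\cQ$ has at least one solution.

\smallskip
{\rm b)} If $(\ref{H5})$ holds, there is a sequence $\bar\delta_n\to0$ with the following property. Whenever $\bar\delta_n\le\delta_n\to0$, we have $\inf\cQ_n\to\min\cQ$. Moreover, every sequence $(u_n^*,f_n^*)\in\cV^n_{ad}$ with $\cL_n(u_n^*,f_n^*)-\inf\cQ_n\to0$ has a subsequence which converges strongly in $V\times Y$ to a solution of $\cQ$.

\smallskip
{\rm c)} If some optimal control of $\cQ$ has only one associated displacement, then the conclusions of {\rm b)} hold with $\bar\delta_n=0$ and without $(\ref{H5})$.
\end{Theorem}

\pf We follow the scheme of \cite[Section 4]{ST}, with Theorem \ref{t2} as the convergence result for the states.

\step{i}{Existence} The set $\cV_{ad}$ is nonempty by Theorem \ref{t2} a). Along a minimizing sequence the controls are bounded, so a subsequence converges weakly and its loads converge in $V'$. By Theorem \ref{t2} b), a further subsequence of the displacements converges strongly, and the limit pair is admissible. It is optimal because $g$ is continuous and $h$ is weakly lower semicontinuous.

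\step{ii}{An upper bound} Fix a solution $(\bar u,\bar f)$ of $\cQ$. In case b), Theorem \ref{t2} c) gives solutions $\bar u_n\to\bar u$ of $\cP_n$ with loads $\ell_n$, and we set $\bar\delta_n=\|\ell_n-\ell_{\bar f}\|_{V'}$. In case c), take for $\bar f$ the control in the statement, and let $\bar u_n$ solve $\cP_n$ with load $\ell_{\bar f}$. Then $\bar u_n\to\bar u$ by Theorem \ref{t2} b). In both cases $(\bar u_n,\bar f)\in\cV^n_{ad}$, and so
\begin{equation}\label{ub}
\limsup\,(\inf\cQ_n)\le\min\cQ .
\end{equation}

\step{iii}{Optimality of the limit} By (\ref{ub}) the controls $f_n^*$ are bounded. Any subsequence has a further subsequence with $f_n^*\wto f^*$. Since $\delta_n\to0$, the loads of $u_n^*$ then converge to $\ell_{f^*}$. By Theorem \ref{t2} b) we may assume that $u_n^*\to u^*$, with $(u^*,f^*)\in\cV_{ad}$. Hence
\[
\min\cQ\le\cL(u^*,f^*)\le\liminf\cL_n(u_n^*,f_n^*)\le\limsup\cL_n(u_n^*,f_n^*)\le\min\cQ .
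\]
Thus $(u^*,f^*)$ is optimal and the optimal values converge. Also $h(f_n^*)\to h(f^*)$, which implies $f_n^*\to f^*$ in $Y$.\eop

If $\delta_n=0$ and uniqueness is not assumed, the argument shows only that the limit pairs are admissible for $\cQ$. We do not know whether they are always optimal.

\section{A quasistatic frictional contact problem}\label{s6}

In a slow process, friction opposes the slip velocity rather than the slip. Theorem \ref{t1} applies to such processes because it does not depend on the slip rule. The time discretization below, and the type of a priori estimate, are those of \cite{A,RC}.

\begin{Theorem}\label{t4}
Assume $(\ref{H1})$--$(\ref{H4b})$, $(\ref{H5})$ and $c_\Psi L<m$. Let $\ell\in H^1(0,1;V')$, and let $u^0\in K$ be the displacement of a state with load $\ell(0)$. Then there is $u\in H^1(0,1;V)$ with $u(0)=u^0$ and the following properties. For each $t$, we have $u(t)\in K$ and there is a state $(u(t),P(t),\xi(t))$ with load $\ell(t)$. For a.e. $t$,
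\begin{equation}\label{flow}
\mu\,\xi(t)\cdot\dot u_\tau(t)=\mu|\dot u_\tau(t)|\qquad P(t)\text{-a.e.}
\end{equation}
\end{Theorem}

\pf Fix $n$, and put $t_i=i/n$ and $\ell^i=\ell(t_i)$.

\step{i}{The incremental problems} Given $u^i$, let $\bar u=u^i-\Pi u^i$, so that $\bar u_\nu=0$ and $\bar u_\tau=u^i_\tau$. The shifted law $\cF(x,\cdot+\ve(\bar u)(x))$ satisfies (\ref{H2}) and (\ref{H4a}) with the same constants. We apply Theorem \ref{t2} a) to it and add $\bar u$ to the solution. This gives a state $(u^{i+1},P^{i+1},\xi^{i+1})$ with load $\ell^{i+1}$ and $u^{i+1}\in K$. The increment $w=u^{i+1}-u^i$ satisfies $\xi^{i+1}\cdot w_\tau=|w_\tau|$ $P^{i+1}$-a.e.

Put $r^i=\ell^i-Au^i$. The monotonicity of $p$, (\ref{nor}) and (C3) imply that $\int w_\nu\,d(P^{i+1}-P^i)\ge0$. By (\ref{eq}) and (\ref{id}),
\[
\la r^{i+1}-r^i,w\ra\ge\int\mu|w_\tau|\,d(P^{i+1}-P^i)=\la r^{i+1}-r^i,\Psi w\ra .
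\]
It follows that
\[
(m-c_\Psi L)\|u^{i+1}-u^i\|_V\le(1+c_\Psi)\|\ell^{i+1}-\ell^i\|_{V'} .
\]
Hence the piecewise affine interpolants $U_n$ have a subsequence which converges weakly in $H^1(0,1;V)$ to some $u$, with $u(0)=u^0$. Let $u_n,\ell_n,r_n$ take the values $u^{i+1},\ell^{i+1},r^{i+1}$ on $(t_i,t_{i+1}]$. Then $u_n(t)\wto u(t)\in K$ for every $t>0$.

\step{ii}{Strong convergence} Fix $t$, omit it from the notation, and put $w_n=u_n-u$. We have $\int w_{n\nu}\,dR_n\ge0$ and $\int p(u_{n\nu})w_{n\nu}\,da\to0$. So (\ref{eq}) and (\ref{id}) give $\la r_n,w_n+\Psi w_n\ra\ge o(1)$. Since $w_n+\Psi w_n\wto0$, we obtain
\[
(m-c_\Psi L)\|w_n\|_V^2\le\la Au_n-Au,w_n+\Psi w_n\ra\le o(1).
\]
By dominated convergence, $r_n\to r=\ell-Au$ in $L^2(0,1;V')$. Theorem \ref{t1} b) provides the states $(u(t),P(t),\xi(t))$.

\step{iii}{The slip rule} By (\ref{id}), the discrete rule reads $\la r_n,\dot U_n-\Pi\dot U_n\ra=\la r_n,\Psi\dot U_n\ra$. Again by (\ref{id}), the map $v\mapsto\int_0^1\la r,\Psi v\ra\,dt$ is a bounded seminorm on $L^2(0,1;V)$. It is therefore weakly lower semicontinuous, and we get
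\[
\int_0^1\la r,\dot u-\Pi\dot u\ra\,dt\ge\int_0^1\la r,\Psi\dot u\ra\,dt .
\]
Since $|\xi|\le1$, this inequality and (\ref{id}) imply (\ref{flow}).\eop

\section{Optimality of the order of the friction bound}\label{s7}

By (\ref{hyp}), Theorem \ref{t2} b) holds for every symmetric linear law with $L/m<\frac{64}{25}\mu^{-2}$. We now show that the exponent cannot be improved.

\begin{Theorem}\label{t5}
Let $d\in\{2,3\}$, $p=0$ and $k=0$. There are a constant $C_0$ and a box $\Omega$, with $\Gamma_3$ one of its faces, such that the following holds for every constant $\mu\in(0,1]$. There exist a measurable symmetric linear law with $m=1$ and $L=C_0\mu^{-2}$, loads $\ell_n\to\ell$ in $V'$, and solutions $u_n$ of $\cP$ with these loads, such that
\[
u_n\wto u\ \text{ in }V,\qquad u_\nu<0\ \text{ on }\Gamma_3,\qquad Au\ne\ell .
\]
In particular, $u$ does not solve $\cP$ with load $\ell$. The same is true with solutions of $\cP_n$ in place of $\cP$, for a suitable sequence $\lambda_n\to0$.
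\end{Theorem}

The mechanism is the coupling of normal and tangential response, familiar from Klarbring's discrete examples \cite{K} and from \cite{BI}. The small contact zones are arranged as in the work of Cioranescu and Murat \cite{CM}.

\medskip
\pf Until the last paragraph we take $d=2$.

\step{i}{A self-similar material} Let $\alpha=\frac12\arctan\mu$, $b=(\sin\alpha,\cos\alpha)$ and $b^\perp=(\cos\alpha,-\sin\alpha)$. For $L\ge1$, define a tensor field on $\HH$ by $\cC(4x)=\cC(x)$ and
\[
\cC(x)\ve=\begin{cases}L\ve&\text{if }\frac12<|x|\le1,\\ \ve+(L-1)(b\cdot\ve b)\,b\otimes b&\text{if }\frac14<|x|\le\frac12.\end{cases}
\]
Thus stiff rings alternate with soft rings reinforced by fibers parallel to $b$. The eigenvalues of $\cC$ lie in $[1,L]$, and $\cC\ve\cdot\ve\ge L(b\cdot\ve b)^2$ everywhere.

Let $t(x)=-\log_4|x|$ and $D=\HH\cap\{0<t<1\}$. For $a\in\R^2$, let $X_a$ be the set of fields $w$ which are $H^1$ on half-annuli and satisfy $w(x/4)=w(x)+a$. The only rigid motions with this property are the constants, with $a=0$. By Korn's inequality, the formula
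\begin{equation}\label{cell}
a\cdot Sa=\min_{w\in X_a}\int_D\cC\ve(w)\cdot\ve(w)\,dx
\end{equation}
therefore defines a symmetric positive definite matrix $S$. We claim that, for an absolute constant $c_0$,
\begin{equation}\label{S}
b^\perp\cdot S^{-1}b^\perp\ge1/c_0,\qquad b\cdot S^{-1}b\le c_0/L .
\end{equation}

For the first bound, take $w=\psi(t)b^\perp$, where $\psi$ is Lipschitz, $\psi(t+1)=\psi(t)+1$, and $\psi$ is constant on $[0,\frac12]$. Then $\ve(w)=0$ in the stiff rings and $b\cdot\ve(w)b=0$ everywhere. Hence $b^\perp\cdot Sb^\perp\le c_0$, and the Cauchy--Schwarz inequality gives the claim.

For the second bound, let $w$ be the minimizer in (\ref{cell}). Its energy is the same on all the cells $4^jD$. Let $M(s,r)$ be the mean of $w\cdot b$ on the disc with center $sb$ and radius $r$. Then
\[
a\cdot b=\big(M(\tfrac34,\tfrac18)-M(3,\tfrac18)\big)+\big(M(3,\tfrac18)-M(3,\tfrac12)\big).
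\]
By integration in the direction $b$, the first difference is bounded by a constant times the $L^2$ norm of $b\cdot\ve(w)b$ on $D\cup4D$. The second difference vanishes for rigid motions. So it is bounded by a constant times the $L^2$ norm of $\ve(w)$ on the larger disc, which lies in a stiff ring. Hence $L(a\cdot b)^2\le c_0\,a\cdot Sa$. Taking $a=S^{-1}b$ proves (\ref{S}).

Now set
\[
F=\cos\alpha\,b+\sin\alpha\,b^\perp=(\sin2\alpha,\cos2\alpha),\qquad a=S^{-1}F .
\]
Then $F_1=\mu F_2$. Since $e_2=\cos\alpha\,b-\sin\alpha\,b^\perp$, we deduce from (\ref{S}) that
\begin{equation}\label{a2}
a_2=\cos^2\!\alpha\ b\cdot S^{-1}b-\sin^2\!\alpha\ b^\perp\cdot S^{-1}b^\perp\le\frac{c_0}L-\frac{\sin^2\alpha}{c_0}<0,
\end{equation}
provided $L=C_0\mu^{-2}$ with a large absolute constant $C_0$. From now on, constants may depend on $\mu$.

\step{ii}{One contact zone} Let $w=at+\phi$ be the minimizer for this $a$, where $\phi(4x)=\phi(x)$, and put $\Sigma=\cC\ve(w)$. Suppose that a locally $H^1$ field $v$ equals a constant $v^0$ near $0$ and a constant $v^\infty$ near infinity. Then
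\[
\tilde v(x)=\sum_{j\ge0}\big(v(4^jx)-v^\infty\big)+\sum_{j<0}\big(v(4^jx)-v^0\big)
\]
belongs to $X_{v^0-v^\infty}$. Scaling and the Euler equation of (\ref{cell}) give
\begin{equation}\label{force}
\int_\HH\Sigma\cdot\ve(v)\,dx=\int_D\Sigma\cdot\ve(\tilde v)\,dx=F\cdot(v^0-v^\infty).
\end{equation}

Let $J$ be a large integer and $B^+=\HH\cap\{|x|<1\}$. For $v\in H^1(B^+)^2$, let $v^{\rm in}$ and $v^{\rm out}$ be the means of its trace over $|x_1|<4^{-J}$ and over $|x_1|<1$. Using cutoffs in the cells $0<t<1$ and $J-1<t<J$, modify $v$ so that it equals $v^{\rm out}$ for $t\le0$ and $v^{\rm in}$ for $t\ge J$. Then (\ref{force}) and the scale-invariant Poincar\'e inequality yield
\begin{equation}\label{force2}
\Big|\int_{\{0<t<J\}}\Sigma\cdot\ve(v)\,dx-F\cdot(v^{\rm in}-v^{\rm out})\Big|\le c\|\nabla v\|_{L^2(B^+)} .
\end{equation}

Let $\phi_J$ be the componentwise truncation of $\phi$ at the level $|a_2|\sqrt J$. Let $\zeta_J$ be the continuous function which is zero outside $[0,J-\sqrt J]$, equals $1$ on $[1,J-\sqrt J-1]$, and is affine on the two remaining intervals. Define
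\[
Z_J=\frac1J\big(a\min(t^+,J)+\zeta_J(t)\phi_J\big).
\]
By construction and (\ref{a2}),
\begin{equation}\label{Z}
Z_J=0\ \text{ for }|x|\ge1,\qquad Z_J=a\ \text{ for }|x|\le4^{-J},\qquad Z_J\cdot e_2\ge a_2 .
\end{equation}
Summing over the cells, we find
\[
\big\|J\nabla Z_J-1_{\{0<t<J\}}\nabla w\big\|_{L^2(\HH)}^2\le J\|\nabla(\phi_J-\phi)\|^2_{L^2(D)}+c\sqrt J=o(J).
\]
Hence $\|\nabla Z_J\|_{L^2}^2\le c/J$ and, by (\ref{force2}),
\begin{equation}\label{one}
\Big|\int_{B^+}\cC\ve(Z_J)\cdot\ve(v)\,dx-\frac1JF\cdot(v^{\rm in}-v^{\rm out})\Big|\le o(J^{-1/2})\,\|\nabla v\|_{L^2(B^+)} .
\end{equation}

\step{iii}{Many contact zones in one material} Let $\Omega=(-1,2)\times(0,1)$, with $\Gamma_1$ the top side and $\Gamma_3$ the open bottom side. For $1\le i\le J$ put $x^i=((i-\frac12)/J,0)$. Let $O_J$ be the union of the disjoint half-discs of radius $J^{-2}$ around these points. On the $i$th half-disc set
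\[
\cC_J(x)=\cC(J^2(x-x^i)),\qquad U_J(x)=Z_J(J^2(x-x^i)),
\]
and let $U_J=0$ elsewhere. The fields $U_J$ are bounded in $V$ and $|O_J|\to0$, so $U_J\wto0$.

Let $v_i^{\rm in}$ and $v_i^{\rm out}$ be the corresponding means of $v\in V$. Comparing means at successive dyadic scales, we see that $v_i^{\rm out}$ differs from the mean of $v$ over $(\frac{i-1}J,\frac iJ)\times\{0\}$ by at most
\[
c\log J\,\|\nabla v\|_{L^2(\Omega\cap B_{1/(2J)}(x^i))}.
\]
We sum (\ref{one}) over $i$ and apply the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{many}
\Big|\int_{O_J}\cC_J\ve(U_J)\cdot\ve(v)\,dx-\frac1J\sum_iF\cdot v_i^{\rm in}+\int_0^1F\cdot v(x_1,0)\,dx_1\Big|\le o(1)\|v\|_V .
\end{equation}

Choose $J_1<J_2<\cdots$ increasing so fast that $\sum_n|O_{J_n}|<\infty$, and that the integral of $|\nabla U_{J_n}|^2$ over $\bigcup_{j>n}O_{J_j}$ is at most $1/n$. Almost every $x$ lies in only finitely many of the sets $O_{J_n}$. Put $\cF(x,\ve)=\cC_{J_n}(x)\ve$, where $n$ is the last index with $x\in O_{J_n}$, and put $\cF(x,\ve)=\ve$ if there is no such index. For this fixed material, (\ref{many}) remains true along $J=J_n$ with the first integral replaced by $\la AU_{J_n},v\ra$.

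\step{iv}{The solutions and their limit} Choose a smooth $u\in V$ with $u=-a$ on $\Gamma_3$. Since $\nu=-e_2$, we have $u_\nu=a_2<0$ there. Put $u_n=u+U_{J_n}$. By (\ref{Z}), $u_n\in K$, and $u_n=0$ on the small segments which define the means $v_i^{\rm in}$.

Let $P_n$ distribute the mass $F_2/J_n$ uniformly over each of these segments. Let $\xi_n=-e_1$, so that $\nu+\mu\xi_n=-F/F_2$. Then $(u_n,P_n,\xi_n)$ solves $\cP$ with the load
\[
\la\ell_n,v\ra=\la Au_n,v\ra-\frac1{J_n}\sum_iF\cdot v_i^{\rm in}.
\]
By step iii), $u_n\wto u$ and $\ell_n\to\ell$ in $V'$, where
\[
\la\ell,v\ra=\la Au,v\ra-\int_0^1F\cdot v(x_1,0)\,dx_1 .
\]
Thus $Au\ne\ell$. On the other hand, any state with displacement $u$ has $P=0$ by (\ref{nor}), so its load is $Au$. Hence $u$ is not a solution with load $\ell$.

Assumption (\ref{H5}) holds here, and Theorem \ref{t2} c) needs no bound on $\mu$. Applying it to each $u_n$, we find $\lambda_n\le1/n$ and a solution of $\cP_n$ whose displacement and load are within $1/n$ of $u_n$ and $\ell_n$. This proves the last assertion.

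For $d=3$, take the box $\Omega\times(0,1)$ and the same formulas for $\cC$ on $\mathbb S^3$. Extend all fields independently of $x_3$, with zero third component. The stresses have only in-plane components. So the identities above hold after averaging the test function in $x_3$.\eop

We close with the mechanical meaning of the example. By (\ref{a2}), a force which lies in the friction cone tilts the fibers so that the loaded point moves towards the obstacle. Each small contact zone is therefore held in place by its own friction. In the limit the body stands on infinitely many such zones, and receives the force $F$ per unit area across a gap of width $|a_2|$. By Theorem \ref{t2}, this cannot happen in any hyperelastic material satisfying (\ref{H2}) when $\mu<\frac85\sqrt{m/L}$.

\end{document}
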